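# Agnostically Learning Modular Polynomials Beyond Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a modulus $m$ with $r$ distinct prime divisors. We are given membership queries to an arbitrary Boolean function $f$ on $n$ variables, and samples from a product distribution. Let $\mathrm{opt}$ be the distance from $f$ to the nearest congruence $P(x)\equiv 0 \pmod m$ of degree at most $d$. We give a randomized algorithm that finds a circuit with error at most $(r+\gamma)\,\mathrm{opt}+\varepsilon$ in time $n^{O(d^2\log(1/\varepsilon)/\gamma^2)}$. For constant $\gamma$ and $\varepsilon$, this is subexponential for all $d=o(\sqrt{n/\log n})$.

It follows that for every prime $p$, the class $\mathrm{AC}^0[p]$ can be learned in the same model with error $(1+\gamma)\,\mathrm{opt}+\varepsilon$. The time is quasi-polynomial for inverse polylogarithmic $\gamma$ and inverse polynomial $\varepsilon$. The previous approximation factor was polylogarithmic.

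Modulo 6 our factor is $2+\gamma$. We show that a factor below 2, in subexponential time at superlogarithmic degree, would give a randomized natural proof passing the known $\Omega(\log n)$ degree lower bound for generalized representations.

## 1 Introduction

### 1.1 Modular polynomials

Let $\mathscr R$ be a fixed finite commutative ring with unity, such as $\mathbf Z_m$. A polynomial $P$ over $\mathscr R$ and an *accepting set* $A\subseteq\mathscr R$ define a Boolean function on $\{0,1\}^n$, which is true when $P(x)\in A$. The pair $(P,A)$ is called a *generalized representation* of this function. We write true as $+1$ and false as $-1$.

Let $p_1,\dots,p_r$ be the primes dividing $|\mathscr R|$. Then $\mathscr R=\mathscr R_1\times\dots\times\mathscr R_r$, where $|\mathscr R_i|$ is a power of $p_i$. A *box* is a set $A_1\times\dots\times A_r$ with $A_i\subseteq \mathscr R_i$.

Let $\mathscr C(\mathscr R,d)$ be the class of functions $(P,A)$ in which $\deg P\le d$ and $A$ or its complement is a box. This class contains all congruences and their negations. When $r=1$, every accepting set is allowed.

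### 1.2 State of affairs

Chattopadhyay, Gavaldà, Hansen and Thérien [CGHT] learn generalized representations exactly from membership queries, provided that the degree and the number of occurrences of each variable are bounded. Their algorithm stays subexponential when these parameters grow slowly. They also point out that the known degree lower bounds stop at $\Omega(\log n)$.

Logarithmic degree is an obstacle even for prime moduli, once the target is only correlated with a polynomial. The usual methods take $d$ successive derivatives. This turns a correlation $\gamma$ into $\gamma^{2^d}$, which is of no use for $d>\log n$.

### 1.3 The agnostic learning model

We use the model of Kearns, Schapire and Sellie [KSS], with queries.

- The target $f:\{0,1\}^n\to\{\pm1\}$ is arbitrary, and the learner may evaluate it at any point.
- The learner may draw samples from an unknown product distribution $\mu$.
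- The *error* of a function $g$ is $\mathrm{err}(g)=\Pr_{x\sim\mu}[g(x)\ne f(x)]$.
- The learner outputs a Boolean circuit. Its error is compared with $\mathrm{opt}$, the least error in a given class.

### 1.4 Our result

Our goal is error close to $\mathrm{opt}$, in time whose exponent is polynomial in the degree.

**Theorem 1.** *Fix $\mathscr R$, and let $r$ be the number of distinct primes dividing $|\mathscr R|$. Given $n\ge2$, $d\ge1$ and $\gamma,\varepsilon\in(0,1/2]$, a randomized learner in the model of Section 1.3 runs in time*
$$n^{O(d^2\log(1/\varepsilon)/\gamma^2)}$$
*and, with probability at least $1-2^{-n}$, outputs a circuit with error at most*
$$(r+\gamma)\,\mathrm{opt}+\varepsilon ,$$
*where $\mathrm{opt}$ is the least error in $\mathscr C(\mathscr R,d)$.*

Remarks:

- A variable may occur in any number of monomials.
- For prime power moduli we may take $\gamma=\varepsilon$. This gives error $\mathrm{opt}+2\varepsilon$ in time $n^{O(d^2\log(1/\varepsilon)/\varepsilon^2)}$.
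- The hypothesis is a circuit and need not be a polynomial. The theorem does not address the deterministic exact learning problem posed in [CGHT].
- For $\mathbf Z_6$, the factor 2 meets a lower bound barrier. See Proposition 10.

### 1.5 Polynomials vs. circuit classes

Polynomials of polylogarithmic degree approximate constant depth circuits with AND, OR, NOT and $\mathrm{MOD}_p$ gates. Theorem 1 therefore applies to these circuits.

**Theorem 2.** *Fix a prime $p$ and a depth. Let $\mathrm{opt}$ be the least error of an $\mathrm{AC}^0[p]$ circuit of that depth and size at most $S$. In the model of Section 1.3, error $(1+\gamma)\,\mathrm{opt}+\varepsilon$ can be achieved with probability at least $1-2^{-n}$ in time*
$$\exp\big((\log(nS/\varepsilon))^{O(1)}/\gamma^2\big).$$

In particular, polynomial size $\mathrm{AC}^0[p]$ is learnable with error $\mathrm{opt}+1/\mathrm{polylog}(n)$ in quasi-polynomial time.

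The closest earlier results that we know are listed below. All use membership queries, and we state them for the uniform distribution.

| Class | Error | Time | Reference |
|---|---|---|---|
| Degree 1 over $\mathbf Z_2$ | $\mathrm{opt}+\varepsilon$ | polynomial | [GL] |
| Degree 2 over $\mathbf Z_2$ | $\mathrm{opt}+\varepsilon$ | polynomial | [ADGG], after [TW, BC] |
| Degree $d\le(\log n)^{0.99}$ over $\mathbf Z_m$, any $A$ | $\mathrm{opt}+\varepsilon$ | about $2^{n-n/(d+1)}$ | [K] |
| $\mathrm{AC}^0[p]$ | $\mathrm{polylog}(n)\cdot\mathrm{opt}+\varepsilon$ | quasi-polynomial | [CIKK17] |

Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16, CIKK17] showed how to obtain learning algorithms from natural proofs, using the designs of Nisan and Wigderson [NW]. We follow their approach. Karchmer [K] notes that the natural proofs available for $\mathrm{AC}^0[p]$ did not tolerate enough errors to give a fully agnostic learner.

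Our main contribution is a test with the required tolerance (Proposition 7). It certifies that a random colouring has small correlation with every Boolean polynomial of low degree. It does so on *any* subset of $\mathbf F_q^\ell$ that is not too sparse, with an error proportional to the size of that subset.

Several other ideas come from earlier work.

- The dimension argument is due to Razborov [R] and Smolensky [S]. Standard monomials are used in a related way by Nie and Wang [NiW].
- Lemma 6 is an analogue, for sets with no symmetry, of the theorem that Reed–Muller codes achieve capacity on the erasure channel [KKMPSU]. Erasures are connected to random errors in [SSV].
- The learning loop follows agnostic boosting [F, KK], with a balancing filter in the style of Schapire [Sc]. The comparison of true and simulated labels is as in [DKRRY].

## 2 Notation

- For functions on $\{0,1\}^n$, we write $\langle u,v\rangle=\mathbf E_{\mu}[uv]$ and $\|u\|^2=\langle u,u\rangle$. We put $\operatorname{sgn}0=1$.
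- For Boolean $\varphi$, $\deg_p\varphi$ is the degree over $\mathbf F_p$ of the indicator of $\{\varphi=1\}$.
- $X=\mathbf F_q^\ell$ and $N=|X|$.
- For $S\subseteq X$, $\mathrm{rk}_s(S)$ is the dimension of the space of functions on $S$ given by polynomials over $\mathbf F_q$ of total degree at most $s$. This is the rank function of a linear matroid. We put $H(s)=\mathrm{rk}_s(X)$.
- $\mathrm{nul}_s(S)=|S|-\mathrm{rk}_s(S)$. This is monotone in $S$. We call $S$ *$s$-independent* if $\mathrm{nul}_s(S)=0$.

In Sections 3 and 4 we are given an integer $D\ge1$ and rationals $\beta\in(0,1/6]$ and $\delta\in(0,1/2]$. We set
$$k=\lceil128\ln(1/\delta)\rceil,\qquad b=\lceil 12D/\beta\rceil,\qquad \ell=256kb^2. \tag{1}$$
We let $q$ be a prime power with $q\ge16\ell/\beta^{12}$, and put
$$\Delta=kbq,\qquad s_0=\lfloor \ell(q-1)/2\rfloor-\Delta .$$

We use two classical results.

**Matroid partition** (Edmonds [E]). There is a deterministic algorithm, using polynomial time and polynomially many independence tests, with the following behaviour. It either partitions a given set into two independent sets, or finds a subset $B$ with $|B|>2\,\mathrm{rank}(B)$.

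**Normalized matching** (see [A, Chapter 4]). Let $F$ be a downward closed subset of $\{0,\dots,q-1\}^\ell$. Among the vectors with coordinate sum $s$, the fraction lying in $F$ is nonincreasing in $s$.

## 3 Structural properties of polynomials

### 3.1 From prime powers to primes

The first lemma is standard.

**Lemma 3.** *Every function in $\mathscr C(\mathscr R,d)$, or its negation, is a conjunction $\varphi_1\wedge\dots\wedge\varphi_r$ with $\deg_{p_i}\varphi_i\le d|\mathscr R|$.*

*Proof.* Take $\varphi_i$ to be the condition that the $i$-th component of $P(x)$ lies in $A_i$. Write $p=p_i$, and decompose the additive group of $\mathscr R_i$ as $\bigoplus_j\mathbf Z_{p^{e_j}}$. Each coordinate of $P$ is the residue of an integer $t(x)$, which is a sum of monomials with repetitions allowed.

By Lucas' theorem, the functions $\binom tj \bmod p$ with $0\le j<p^e$ depend only on $t\bmod p^e$. Their matrix of values is unitriangular, so they span all functions $\mathbf Z_{p^e}\to\mathbf F_p$. Moreover, $\binom{t(x)}j$ is the $j$-th elementary symmetric polynomial in the monomials of $t$, so it has degree at most $jd$. Taking products over the coordinates gives $\deg_p\varphi_i\le d\sum_j(p^{e_j}-1)\le d|\mathscr R|$. ∎

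### 3.2 Sets of low degree split the rank

**Lemma 4.** *Suppose the indicator of $V\subseteq X$ has degree at most $e$. Then for all $B\subseteq X$ and $s\ge0$,*
$$\mathrm{rk}_s(B\cap V)+\mathrm{rk}_s(B\setminus V)\le \mathrm{rk}_{s+e}(B).$$

*Proof.* Let $Q$ be the indicator, and let $F,G$ have degree at most $s$. The polynomial $QF+(1-Q)G$ has degree at most $s+e$. It agrees with $F$ on $B\cap V$ and with $G$ on $B\setminus V$. ∎

### 3.3 The rank grows slowly

**Lemma 5.** *We have $H(s_0)\le\delta N$. For all $B\subseteq X$ and $s\ge s_0$,*
$$\mathrm{rk}_{s+2Dq}(B)\le(1+\beta)\,\mathrm{rk}_s(B).$$

*Proof.* Fix a monomial order that refines total degree. Call a monomial *standard* if it is not the leading monomial of a polynomial vanishing on $B$. The exponent vectors of standard monomials form a downward closed subset of $\{0,\dots,q-1\}^\ell$. Exactly $\mathrm{rk}_s(B)$ of them have degree at most $s$.

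For $B=X$ all these vectors are standard. Normalized matching therefore shows that $\mathrm{rk}_s(B)/H(s)$ is nonincreasing in $s$. So it suffices to prove the growth bound for $H$.

The ratio $H(s)/N$ is the probability that a sum of $\ell$ independent uniform elements of $\{0,\dots,q-1\}$ is at most $s$. Hoeffding's inequality gives
$$H(s_0)/N\le\exp\big(-2\Delta^2/(\ell q^2)\big)=e^{-k/128}\le\delta .$$

For a lower bound, divide the summands into $k$ blocks of size $256b^2$. The centred sum $Y$ of one block is symmetric, and its variance is
$$\sigma^2=256b^2(q^2-1)/12\ge16b^2q^2.$$
The square of a centred summand is at most three times its variance, which gives $\mathbf EY^4\le3\sigma^4$. By the Paley–Zygmund inequality, $\Pr[Y^2\ge\sigma^2/4]\ge3/16$. Hence $\Pr[Y\le-2bq]\ge3/32>e^{-3}$. Requiring this in all $k$ blocks gives
$$H(s_0-\Delta)\ge e^{-3k}N .$$
In particular, $s_0\ge\Delta$.

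The sequence $H$ has generating function $(1+z+\dots+z^{q-1})^\ell/(1-z)$. It is a convolution of log-concave sequences without internal zeros, so it is log-concave. Thus for $s\ge s_0$,
$$\ln\frac{H(s+1)}{H(s)}\le\frac1\Delta\ln\frac{H(s_0)}{H(s_0-\Delta)}\le\frac{3k}\Delta=\frac3{bq}.$$
It follows that $H(s+2Dq)/H(s)\le e^{6D/b}\le e^{\beta/2}\le1+\beta$. ∎

### 3.4 Random halves are almost independent

Suppose a set can be divided into two independent parts. In a general matroid, a random half of the set may be far from independent; a collection of parallel pairs is an example. The key lemma says that for polynomials, a small increase in degree removes this gap.

**Lemma 6.** *Let $B\subseteq X$ be a union of two $s$-independent sets, and let $S$ be a uniformly random subset of $B$. Then*
$$\mathbf E\,\mathrm{nul}_{s+q}(S)\le3\beta|B|.$$

*Proof.* For $a\notin S$, let $\mathrm{sep}(a,S)$ be the least degree of a polynomial that vanishes on $S$ but not at $a$. It has three properties.

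1. $0\le\mathrm{sep}(a,S)\le\ell q$.
2. Adding a point $a'\ne a$ to $S$ increases $\mathrm{sep}(a,S)$ by 0 or 1. Indeed, we can multiply by an affine function that vanishes at $a'$ but not at $a$.
3. Adding $a$ to $S$ increases $\mathrm{rk}_j(S)$ exactly when $\mathrm{sep}(a,S)\le j$.

Let $S_t$ contain each point of $B$ independently with probability $t$. For a real function $F$ on subsets of $B$, write $\partial_aF(S)=F(S\cup\{a\})-F(S\setminus\{a\})$. Russo's formula and the Efron–Stein inequality state that
$$\frac{d}{dt}\mathbf EF(S_t)=\sum_{a}\mathbf E\,\partial_aF(S_t),\qquad \operatorname{Var}F(S_t)\le t(1-t)\sum_a\mathbf E\,(\partial_aF(S_t))^2. \tag{2}$$

For $a\in B$, let $\rho_a(t)=\mathrm{sep}(a,S_t\setminus\{a\})$. Denote its mean by $M_a(t)$ and its standard deviation by $\sigma_a(t)$. Put
$$u_j(t)=\sum_{a\in B}\Pr[\rho_a(t)>j],\qquad g_j(t)=\mathbf E\,\mathrm{rk}_j(S_t).$$
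The quantity $u_j(t)$ is nondecreasing in $t$ and nonincreasing in $j$. By (2) and property 3, $g_j'=|B|-u_j$. We will show that $u_{s+q}(t)$ is small until $t$ is close to $1/2$.

*Step 1: concentration.* By property 2, all increments of $\rho_a$ are 0 or 1. So (2) gives $\sigma_a(t)^2\le M_a'(t)/4$. Property 1 and the Cauchy–Schwarz inequality then give
$$\int_0^1\sigma_a(t)\,dt\le\tfrac12\sqrt{\ell q}. \tag{3}$$

*Step 2: the points that are usually spanned.* Let $\theta=\beta^3/2$ and $I=[\frac12-2\beta,\frac12-\beta]$. Fix $t\in I$ and $j\ge s$. Consider the deterministic set
$$C=\{a\in B: M_a(t)>j\}.$$
Let $e_j(t)$ be the expected size of the symmetric difference of $C$ and $\{a\in B:\rho_a(t)>j\}$.

Define $G(t')=\mathbf E\,\mathrm{rk}_j(C\cup S_{t'})$. By (2) and property 3, its derivative is nonincreasing, so $G$ is concave. Also $G\ge g_j$ everywhere. Only the points of $C$ not spanned by $S_t$ can add to its rank, so $G(t)\le g_j(t)+e_j(t)$. Therefore
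$$\frac{G(t+\theta)-G(t)}\theta\ \ge\ \frac{g_j(t+\theta)-g_j(t)-e_j(t)}{\theta}\ \ge\ |B|-u_j(t+\theta)-\frac{e_j(t)}\theta .$$
Using concavity, $g_j(t)\le t|B|$ and $t+\theta\le1$, we obtain
$$\mathrm{rk}_j(C)=G(0)\le G(t)-t\,\frac{G(t+\theta)-G(t)}\theta\le t\,u_j(t+\theta)+\frac{e_j(t)}\theta .$$
The hypothesis on $B$ gives $|C|\le2\,\mathrm{rk}_j(C)$. We also have $u_j(t)\le|C|+e_j(t)$. Together these yield
$$u_j(t)\le(1-2\beta)\,u_j(t+\theta)+\frac{3e_j(t)}\theta. \tag{4}$$

*Step 3: averaging.* Let $\bar u$ and $\bar e$ be the averages of $u_j$ and $e_j$ over $j=s,\dots,s+q-1$. There are at most $|\rho_a-M_a|+1$ integers $j$ such that exactly one of $\rho_a$ and $M_a$ exceeds $j$. Hence $\bar e(t)\le\frac1q\sum_a(\sigma_a(t)+1)$. By (3) and the choice of $q$,
$$\int_I\bar e\ \le\ \frac{|B|}q\Big(\tfrac12\sqrt{\ell q}+1\Big)\ \le\ |B|\sqrt{\ell/q}\ \le\ \theta^2|B| .$$
Let $J=\int_I\bar u$. Since $0\le\bar u\le|B|$, shifting $I$ by $\theta$ increases this integral by at most $\theta|B|$. Averaging (4) over $j$ and integrating over $I$ gives
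$$J\le(1-2\beta)J+4\theta|B|,$$
so $J\le\beta^2|B|$.

The interval $I$ has length $\beta$. By monotonicity, $u_{s+q}(t)\le\bar u(t)\le\beta|B|$ for all $t\le\frac12-2\beta$. Finally,
$$\mathbf E\,\mathrm{nul}_{s+q}(S_{1/2})=\int_0^{1/2}u_{s+q}(t)\,dt\le\tfrac12\beta|B|+2\beta|B|\le3\beta|B|. \qquad ∎$$

## 4 A correlation test

A *word* is a vector $y\in\{-1,0,1\}^X$. We view it as a 2-colouring of its support.

**Proposition 7.** *There is a function $T$ from words to $[-1,1]$, computable in deterministic time $\mathrm{poly}(N)$, with the following properties.*

*(a) For every $U\subseteq X$, if $y$ has support $U$ and independent uniform signs, then $\mathbf E\,T(y)\le0$.*

*(b) Let $y$ be any word, with support $U$. Let $\psi:X\to\{\pm1\}$ be such that the indicator of $\{\psi=1\}$ has degree at most $D(q-1)$. Then*
$$\frac1N\sum_{a\in X}y_a\psi(a)\le2T(y)+13\beta\frac{|U|}N+2\delta .$$

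*Proof.* We first divide the support $U$ into pieces, without looking at the signs. Start with $W=U$, and repeat the following steps.

- Find the least $s\ge0$ such that $W$ is a union of two $s$-independent sets. This exists and is at most $\ell q$.
- If $s\le s_0$, stop.
- Otherwise, find $B\subseteq W$ with $|B|>2\,\mathrm{rk}_{s-1}(B)$. Record the piece $(B,s)$ and remove $B$ from $W$.

Matroid partition performs each step in polynomial time. Each piece is nonempty, so there are at most $N$ pieces. Each piece $(B,s)$ is a union of two $s$-independent sets. By Lemma 5, the final remainder has at most $2H(s_0)\le2\delta N$ points.

Let $B_+$ and $B_-$ be the colour classes of a piece $B$. Define
$$\Lambda(y)=\sum_{(B,s)}\big(\mathrm{nul}_{s+q}(B_+)+\mathrm{nul}_{s+q}(B_-)\big),\qquad T(y)=\frac{\Lambda(y)-6\beta|U|}N .$$
Since $0\le\Lambda(y)\le|U|$ and $6\beta\le1$, we have $T(y)\in[-1,1]$.

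For (a), the pieces depend only on $U$. Each of $B_+$ and $B_-$ is a uniformly random subset of $B$. Lemma 6 gives $\mathbf E\Lambda\le6\beta|U|$.

For (b), let $V=\{\psi=1\}$. Fix a piece $(B,s)$, and let $\lambda$ be its contribution to $\Lambda(y)$. The number of points of $B$ at which $y$ agrees with $\psi$ is
$$\begin{aligned}
|B_+\cap V|+|B_-\setminus V|&\le \mathrm{rk}_{s+q}(B\cap V)+\mathrm{rk}_{s+q}(B\setminus V)+\lambda\\
&\le\mathrm{rk}_{s+q+D(q-1)}(B)+\lambda\\
&\le(1+\beta)\,\mathrm{rk}_{s-1}(B)+\lambda\\
&\le(1+\beta)|B|/2+\lambda .
\end{aligned}$$
The first line uses monotonicity of nullity and rank. The second is Lemma 4. The third is Lemma 5, which applies because $s-1\ge s_0$ and $1+q+D(q-1)\le2Dq$.

Thus $\sum_{a\in B}y_a\psi(a)\le\beta|B|+2\lambda$. Summing over the pieces and the remainder gives
$$\sum_ay_a\psi(a)\le\beta|U|+2\Lambda(y)+2\delta N,$$
which is (b). ∎

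## 5 A template for learning

We may assume that $1/\gamma$ and $1/\varepsilon$ are integers. Set
$$D=d|\mathscr R|,\qquad\gamma_0=\frac{\gamma}{6r^2},\qquad\varepsilon_0=\frac{\varepsilon}{4r} .$$

A *model* is a circuit computing a function $h:\{0,1\}^n\to[-1,1]$. We think of $h(x)$ as the predicted mean of the label at $x$. The associated hypothesis is $\operatorname{sgn}h$.

For a label $\sigma\in\{\pm1\}$ and a prediction $v\in[-1,1]$, define the weight
$$\omega(\sigma,v)=\frac{|\sigma-v|}{1+|v|}\in[0,1].$$
Write $\omega_h(x)=\omega(f(x),h(x))$ and $\Omega=\mathbf E_\mu\,\omega_h$. Every mistake of $\operatorname{sgn}h$ has weight 1, and $\omega_hf=(f-h)/(1+|h|)$.

Call $h$ *balanced* if it satisfies the following two conditions.

- **(B1)** $\langle\omega_hf,\varphi\rangle\le\gamma_0\Omega+\varepsilon_0$ for every Boolean $\varphi$ such that $\deg_{p_i}\varphi\le D$ for some $i$.
- **(B2)** $\langle\omega_hf,\operatorname{sgn}h\rangle\ge-\varepsilon_0$.

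**Lemma 8.** *If $h$ is balanced, then $\mathrm{err}(\operatorname{sgn}h)\le(r+\gamma)\,\mathrm{opt}+\varepsilon$.*

*Proof.* The left side of (B2) equals $\Omega-2\,\mathrm{err}(\operatorname{sgn}h)$. Hence
$$\mathrm{err}(\operatorname{sgn}h)\le(\Omega+\varepsilon_0)/2. \tag{5}$$

It remains to bound $\Omega$. Put $\eta=\gamma_0\Omega+\varepsilon_0$. For $V\subseteq\{0,1\}^n$, let
$$\nu_\pm(V)=\mathbf E_\mu\big[\omega_h\,\mathbf 1_V\,\mathbf 1_{f=\pm1}\big].$$
Suppose $V=\{\varphi=1\}$ with $\varphi$ as in (B1). Then $\mathbf 1_V=(1+\varphi)/2$. Applying (B1) to $\pm\varphi$ and $\pm1$ gives
$$|\nu_+(V)-\nu_-(V)|\le\eta. \tag{6}$$
In particular, each of $\nu_+$ and $\nu_-$ has total mass at least $(\Omega-\eta)/2$.

Let $c\in\mathscr C(\mathscr R,d)$ have error $\mathrm{opt}$. Suppose $c=\varphi_1\wedge\dots\wedge\varphi_r$ as in Lemma 3; the negated case is the same with the signs exchanged. Let $V_i=\{\varphi_i=-1\}$, so that $\{c=-1\}=\bigcup_iV_i$. By (6),
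$$\begin{aligned}
\frac{\Omega-\eta}2&\le\nu_-(c=1)+\sum_i\nu_-(V_i)\\
&\le\nu_-(c=1)+r\,\nu_+(c=-1)+r\eta\\
&\le r\cdot\mathrm{opt}+r\eta .
\end{aligned}$$
The last step uses $\omega_h\le1$.

Since $2r+1\le3r$, this gives $(1-\frac{\gamma}{2r})\Omega\le2r\cdot\mathrm{opt}+3r\varepsilon_0$. We have $(1-\frac\gamma{2r})^{-1}\le1+\frac\gamma r\le2$, so
$$\Omega\le2(r+\gamma)\,\mathrm{opt}+6r\varepsilon_0.$$
Substituting in (5) completes the proof. ∎

## 6 Finding a balanced model

### 6.1 Difficulties

- We cannot search for a polynomial that violates (B1). There are too many candidates.
- The weight $\omega_h$ may be concentrated on a sparse set with unknown algebraic structure. This is why Proposition 7 allows an arbitrary support.
- The model is updated many times. Each update must use the old circuit only at the current input, or the circuit size would multiply at every step.

### 6.2 Improving a model

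Put $\beta=\gamma_0/13$ and $\delta=\varepsilon_0/4$. Then (1) gives
$$\ell=O(d^2\log(1/\varepsilon)/\gamma^2).$$
If $\ell\ge n$, we can query all of $f$ within the time bound of Theorem 1. So assume $\ell<n$.

For $p\in\{p_1,\dots,p_r\}$, let $q$ be the least power of $p$ that is at least $\max(n,16\ell/\beta^{12})$. Since $1/\beta\le\ell<n$, we have $q=n^{O(1)}$ and $N=n^{O(\ell)}$. The numbers $n$, $2^\ell$ and $1/\varepsilon_0$ are all at most $N$. All our models will have dyadic values with $O(\log N)$ bits.

**Lemma 9.** *Given $p$ and a model $h$, we can sample a function $w:\{0,1\}^n\to[-1,1]$ in time polynomial in $N$ and the size of $h$, with the following properties.*

*(a) The value $w(x)$ is computed from $x$ and $h(x)$ by a circuit of size $\mathrm{poly}(N)$, which the sampler outputs.*

*(b) If (B1) fails for some $\varphi$ with $\deg_p\varphi\le D$, then $\mathbf E\langle f-h,w\rangle\ge\varepsilon_0/(8N)$.*

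*Proof.* *The design.* Identify $[n]$ with a subset of $\mathbf F_q$. Identify each $a\in X$ with the univariate polynomial of degree less than $\ell$ whose coefficient vector is $a$. Draw independent samples $z^v\sim\mu$, one for each $v\in\mathbf F_q$. Define $x^a\in\{0,1\}^n$ by
$$x^a_j=z^{a(j)}_j\qquad(j\in[n]).$$
Since $\mu$ is a product distribution, all the bits $z^v_j$ are independent, and each $x^a$ has distribution $\mu$.

Fix the samples. The map $v\mapsto z^v_j$ is a polynomial over $\mathbf F_q$ of degree at most $q-1$, and $a(j)$ is linear in $a$. So whenever $\deg_p\varphi\le D$, the function $\psi(a)=\varphi(x^a)$ satisfies the hypothesis of Proposition 7(b).

*Two experiments.* Given labels $\sigma_a\in\{\pm1\}$, form a word as follows. Independently for each $a$, let $y_a=\sigma_a$ with probability $\omega(\sigma_a,h(x^a))$, and let $y_a=0$ otherwise.

First use *simulated* labels. Given the samples, these are independent and $\sigma_a$ has mean $h(x^a)$. Writing $v=h(x^a)$, we get
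$$\Pr[y_a=1]=\Pr[y_a=-1]=\frac{1-v^2}{2(1+|v|)} .$$
Conditioned on the samples and the support, the signs are therefore independent and uniform. Proposition 7(a) gives $\mathbf E\,T(y)\le0$.

Next use the *true* labels $\sigma_a=f(x^a)$. Then $\mathbf E|y_a|=\Omega$ and $\mathbf E[y_a\varphi(x^a)]=\langle\omega_hf,\varphi\rangle$. Taking expectations in Proposition 7(b) gives
$$\langle\omega_hf,\varphi\rangle\le2\,\mathbf E\,T(y)+\gamma_0\Omega+\varepsilon_0/2 .$$
If $\varphi$ violates (B1), it follows that $\mathbf E\,T(y)>\varepsilon_0/4$.

*The hybrid.* Order $X$ and choose $a^*\in X$ uniformly. Use true labels before $a^*$ and simulated labels after it. Implement each simulated label, and each decision to keep a label, by comparison with an independent uniform threshold in $[0,1]$.

The sampler draws $a^*$, these thresholds, and all bits $z^v_j$ with $v\ne a^*(j)$. The remaining bits form the point $x=x^{a^*}$. This point has distribution $\mu$ and is independent of the sampler's choices.

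Let $G_\sigma(x)$ be the value of $T$ when the label at $a^*$ is $\sigma$. Set
$$w(x)=\tfrac12\big(G_{+1}(x)-G_{-1}(x)\big).$$
Replacing the simulated label at $a^*$ by the true one changes the conditional expectation of $T$ by
$$G_{f(x)}(x)-\frac{1+h(x)}2G_{+1}(x)-\frac{1-h(x)}2G_{-1}(x)=(f(x)-h(x))\,w(x).$$
The expected changes telescope over the $N$ choices of $a^*$. Under the hypothesis of (b), this gives $\mathbf E\langle f-h,w\rangle>\varepsilon_0/(4N)$.

Now truncate the thresholds to $O(\log N)$ bits. For each $x$, this changes $w(x)$ with probability at most $\varepsilon_0/(32N)$. The expectation drops by at most $\varepsilon_0/(8N)$, which proves (b).

*The circuit.* For $a\ne a^*$, the polynomials $a$ and $a^*$ agree at fewer than $\ell$ points. So $x^a$, and hence $y_a$, depends on fewer than $\ell$ bits of $x$. The sampler builds a table for $y_a$, using at most $2^\ell$ membership queries and evaluations of $h$.

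The entry $y_{a^*}$ depends only on $\sigma$ and $h(x)$. The circuit for $w$ reads the tables and evaluates $T$ twice. This proves (a). ∎

### 6.3 The algorithm

*Proof of Theorem 1.* From now on, let $N$ be the largest of its values for the $r$ primes. Put $\tau=\varepsilon_0/(8N)$. Start with $h=0$, and repeat the following round.

1. Form a list of candidates $w$. It contains $-\operatorname{sgn}h/(1+|h|)$ and, for each prime, $\mathrm{poly}(N)$ independent outputs of Lemma 9.
2. Estimate each $\langle f-h,w\rangle$ to within $\tau/8$ by sampling.
3. If all estimates are below $3\tau/8$, output $\operatorname{sgn}h$ and stop.
4. Otherwise, choose a candidate whose estimate is at least $3\tau/8$, and replace $h$ by $h+(\tau/4)w$. Clip the values to $[-1,1]$, and round them to the coarsest dyadic grid of spacing at most $\tau^2/128$.

Assume that all estimates are accurate. The candidate chosen in step 4 has $\langle f-h,w\rangle\ge\tau/4$. So the addition decreases $\|f-h\|^2$ by at least $\tau^2/8-\tau^2/16=\tau^2/16$. Clipping cannot increase this quantity, and rounding increases it by at most $\tau^2/32$. Initially $\|f-h\|^2=1$, so there are at most $32/\tau^2$ updates. We abort if this bound is exceeded.

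Suppose that $h$ is not balanced. If (B2) fails, the first candidate has $\langle f-h,w\rangle>\varepsilon_0$. If (B1) fails, one of the samplers has $\mathbf E\langle f-h,w\rangle\ge\tau$. Since $\langle f-h,w\rangle\le2$, each output of that sampler satisfies $\langle f-h,w\rangle\ge\tau/2$ with probability at least $\tau/4$. A candidate with $\langle f-h,w\rangle\ge\tau/2$ prevents the algorithm from stopping.

By Hoeffding's inequality and a union bound, $\mathrm{poly}(N)$ candidates and samples per round ensure the following with probability at least $1-2^{-n}$. All estimates are accurate, and such a candidate appears in every round in which $h$ is not balanced. The algorithm then stops at a balanced model, and Lemma 8 gives the error bound.

By Lemma 9(a), each update adds only $\mathrm{poly}(N)$ gates to $h$. The total time is therefore $\mathrm{poly}(N)=n^{O(\ell)}$. ∎

## 7 Extensions

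### 7.1 Constant depth circuits

We use the approximation theorem of Razborov and Smolensky [R, S]. Fix a prime $p$ and a depth $t$. For every distribution and every $\alpha\in(0,1/2]$, an $\mathrm{AC}^0[p]$ circuit of size $S$ and depth $t$ agrees with some polynomial over $\mathbf F_p$ of degree $O(\log(S/\alpha))^t$, except with probability at most $\alpha$.

*Proof of Theorem 2.* Apply the approximation theorem to an optimal circuit, with $\alpha=\varepsilon/4$. The resulting polynomial, with accepting set $\{1\}$, has error at most $\mathrm{opt}+\varepsilon/4$. Now apply Theorem 1 with $\mathscr R=\mathbf Z_p$ and additive error $\varepsilon/2$. The output has error at most
$$(1+\gamma)(\mathrm{opt}+\varepsilon/4)+\varepsilon/2\le(1+\gamma)\,\mathrm{opt}+\varepsilon. \qquad ∎$$

### 7.2 The factor 2 modulo 6

**Proposition 10.** *Fix $C<2$ and $0<\varepsilon<(2-C)/4$. Suppose a membership query learner for $\mathscr C(\mathbf Z_6,d(n))$ under the uniform distribution runs in time $2^{o(n)}$. Suppose also that, with probability at least $2/3$, it outputs a circuit with error at most $C\cdot\mathrm{opt}+\varepsilon$.*

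*Then there is a randomized test on truth tables, running in time $2^{O(n)}$, with the following properties.*

- *It rejects, with probability at least $2/3$, every function having a generalized representation of degree $d(n)$ over $\mathbf Z_6$, with any accepting set.*
- *It always accepts all but an $o(1)$ fraction of the Boolean functions.*

*Proof.* Run the learner on the truth table. Reject if its output has error at most $C/4+\varepsilon$, which is a constant below $1/2$.

Suppose $f$ is represented by $(P,A)$. Let $\sigma$ be a value that $f$ takes with probability at most $1/2$. Every subset of $\mathbf Z_2\times\mathbf Z_3$ is a disjoint union of two boxes. So $f^{-1}(\sigma)$ is the disjoint union of the preimages of two boxes under $P$.

Consider the function that equals $\sigma$ exactly on the larger preimage. It lies in $\mathscr C(\mathbf Z_6,d(n))$ and has error at most $1/4$. Hence the test rejects with probability at least $2/3$.

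The learner has $2^{2^{o(n)}}$ possible outputs. For a random $f$, each of them has error at most $C/4+\varepsilon$ with probability $\exp(-\Omega(2^n))$. A union bound finishes the proof. ∎

Such a test is a randomized natural property in the sense of Razborov and Rudich [RR]. To our knowledge, none is known for $d(n)=\omega(\log n)$. The proposition is a barrier to improving the factor. It does not show that an improvement is impossible.

## 8 Conclusion

New results, all with membership queries under product distributions:

- Polynomial congruences modulo a fixed $m$ can be learned with error $(r+\gamma)\,\mathrm{opt}+\varepsilon$. For constant $\gamma$ and $\varepsilon$, the time is subexponential up to degree almost $\sqrt n$.
- $\mathrm{AC}^0[p]$ can be learned with error $(1+\gamma)\,\mathrm{opt}+1/\mathrm{poly}(n)$ in quasi-polynomial time, for inverse polylogarithmic $\gamma$.

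Questions:

- Can the exponent $d^2$ be reduced to $d$?
- For prime moduli, can $1/\gamma^2$ in the exponent be replaced by a power of $\log(1/\gamma)$?
- Can arbitrary accepting sets modulo 6 be handled at superlogarithmic degree?
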